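# Rigidity of Piecewise Linear Transformation – What Exactly Propagated Gaussian Uncertainty Reveals About a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Propagating a probability distribution (PD) exactly through a piecewise linear neural network (NN) yields a sum over linear regions. We prove that this sum is rigid when the input is a finite mixture of nondegenerate Gaussians: terms whose affine maps produce different Gaussians can neither cancel nor merge. This holds at any depth and without injectivity. It follows that a single Gaussian input has a Gaussian or finite Gaussian mixture output only if the NN is affine. It also follows that independent neurons have gradients that are orthogonal almost everywhere with respect to each input covariance, an analogue of the Darmois–Skitovich theorem. Our strongest result is that, for generic weights, exact propagation loses essentially no information about the NN. Under standard Gaussian input, two Leaky ReLU NNs of arbitrary depths and widths, both with weights outside a null set, have the same *one-dimensional* output PD only if they compute the same function up to an orthogonal map of the input. We extend this to mixtures with distinct means and to classes of residual and shallow ReLU NNs. All results concern exact equality of PDs.

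## Introduction

When the input of a NN is uncertain, its prediction is a PD. Krapf et al. (2024) asked how this PD can be obtained exactly. Their method, Piecewise Linear Transformation (PLT), restricts the input PD to each linear region, pushes it through the affine map of that region, and adds up the results. They argue that the usual shortcuts, Gaussian layers and independent neurons, destroy exactness. Their proofs of this point treat a single linear layer.

In a deep NN, exponentially many regions can be mapped onto the same outputs, and most input dimensions are integrated out. One might therefore expect the terms to combine into something simple. For some inputs they do: an iterated tent map has exponentially many regions and preserves the uniform PD. Much of the literature, however, uses Gaussian inputs, and the experiments of Krapf et al. use Gaussian kernel density estimates. This leads to the following question:

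*For Gaussian and Gaussian mixture inputs, when can the exactly propagated PD be simpler than the NN that produced it?*

Our approach is to regard each term of PLT as a Gaussian density times an iterated integral of Gaussian densities. Such products satisfy no unexpected linear relations, so they can be separated after they have been added. Our contributions are as follows:

- First, we prove that the output PD determines its own decomposition according to the Gaussians produced by the regions (Theorem 1). If the regions carry distinct nonconstant affine maps and the input means are generic, no exact formula of the same type has fewer terms than PLT (Corollary 2).
- Second, we treat both shortcuts at arbitrary depth. For a single Gaussian input, only affine NNs have finite Gaussian mixture outputs (Theorem 2). For Gaussian mixture inputs, independence forces orthogonal gradients, and in a fully connected NN with generic weights no two nonconstant neurons are independent (Theorem 3).
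- Third, we prove that among Leaky ReLU NNs with generic weights, one scalar output PD determines the whole function up to an affine change of the input (Theorem 4). The input may be any Gaussian mixture with distinct means. Depth, widths and input dimension are arbitrary.

## Related Work

The relevant literature falls into two groups: work on propagation, and work on what a PD reveals about the map that generated it.

In the first group, layers are approximated by Gaussians (Abdelaziz et al. 2015; Gast and Roth 2018) or by Gaussian mixtures (Zhang and Shin 2021). Recent work gives exact means and covariances for single layers (Kuang and Lin 2026; Thompson and McCrory 2026) and accurate cumulant expansions for wide random NNs (Wu et al. 2026). These works do not characterize when the assumed form of the PD is correct. Krapf et al. (2024, Theorem 6) show that an invertible linear map preserves independence for *all* product inputs only if it is diagonal up to a permutation.

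The second group begins with Darmois (1953) and Skitovich (1953): two independent linear forms in independent variables can share only Gaussian variables. For Gaussian inputs, two multiple Wiener integrals are independent exactly when their gradients are orthogonal (Üstünel and Zakai 1989). For general smooth maps there is no comparable rigidity (Hyvärinen and Pajunen 1999).

The closest result to our Theorem 4 is that of Kivva et al. (2022) on piecewise affine maps of Gaussian mixtures. They identify the mixture up to an affine map under a weak form of injectivity, and the NN itself when it is injective. They need no genericity, but a NN with fewer outputs than inputs is never injective. Wu, Dimakis, and Sanghavi (2019) learn a single ReLU layer whose neurons are all observed. Results on parameter identifiability (e.g., Grillo and Montúfar 2026) start from the input-output function, which is what we recover. To our knowledge, no earlier result identifies a deep piecewise linear NN with several inputs from a scalar output PD.

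Two of our tools have known precedents. Derivatives of Gaussian probabilities of polyhedra form a system indexed by faces (Koyama 2016). Our Lemma 3 adapts the independence argument for iterated integrals of Deneufchâtel et al. (2011), combined with Liouville's argument that the error function is not elementary (cf. Rosenlicht 1972). We prove the versions we need. Appendix B is related in spirit to the recovery of polytopes from moments along several directions (Gravin et al. 2012), although here only one direction is observed.

## Rigidity of Piecewise Linear Transformation

We first write the propagated PD as a sum of elementary pieces and prove that pieces of different types are linearly independent. We then derive the consequences. Throughout, $\gamma_d$ is the standard Gaussian PD on $\mathbb R^d$ and $\varphi$ is the density of $\gamma_1$.

**Definition 1 (Network, cells).** *A network is a continuous map $f:\mathbb R^m\to\mathbb R^n$ together with finitely many $m$-dimensional closed convex polyhedra, called cells, on each of which $f$ is affine. The cells cover $\mathbb R^m$, and any two are disjoint or meet in a common face.*

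Every continuous piecewise linear map admits such cells. For a ReLU or Leaky ReLU NN, we use the full-dimensional sets on which every pre-activation has a prescribed weak sign. Each individual neuron is also a network.

**Definition 2 (Input PD, label).** *An input PD is a finite mixture $P=\sum_{k=1}^K w_kN(\mu_k,\Sigma_k)$ with $w_k>0$ and $\Sigma_k$ positive definite. Draw a component $\kappa$ with probabilities $w_k$, and then $X\sim N(\mu_\kappa,\Sigma_\kappa)$. If $f(x)=Wx+b$ on the cell containing $X$, which is almost surely unique, the label is the random pair*
$$\Lambda_f=(W\mu_\kappa+b,\;W\Sigma_\kappa W^T).$$

Thus the label describes the Gaussian that would result if the local affine map applied everywhere.

**Definition 3 (Gaussian piece).** *A Gaussian piece on $\mathbb R^n$ is a measure $A_*(\gamma_d|_C)$, where $d$ is arbitrary, $C\subset\mathbb R^d$ is a full-dimensional convex polyhedron, and $A(z)=Wz+b$. We give it the label $(b,WW^T)$.*

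Let $A_C$ be the affine map of $f$ on the cell $C$. With unbounded cells allowed, the exact formula of PLT (Krapf et al. 2024, Theorem 2) reads
$$f_*P=\sum_{k=1}^K\sum_C w_k\,(A_C)_*\big(N(\mu_k,\Sigma_k)|_C\big).\tag{1}$$
After substituting $x=\mu_k+\Sigma_k^{1/2}z$, each term is a multiple of a Gaussian piece whose label is that of Definition 2.

To analyze scalar pieces, we slice polyhedra along level sets.

**Definition 4 (Sloped polyhedron, section function).** *A convex polyhedron $F$ with a real affine function $A$ is sloped if $A$ is not constant on $F$. In this case, let $x_F(t)$ be the point of $\{x\in\operatorname{aff}F:A(x)=t\}$ nearest to the origin, and let $L_F$ be the common direction space of these level sets. Set*
$$Q_F(t)=|x_F(t)|^2,\qquad h_F(t)=\Pr[x_F(t)+Z\in F],$$
*where $Z$ is standard Gaussian on $L_F$. We call $h_F$ a section function.*

The point $x_F(t)$ is affine in $t$ and orthogonal to $L_F$. The function $h_F$ is positive in the interior of the closed interval $A(F)$ and zero outside $A(F)$. If $A$ is real-valued and nonconstant, the piece $A_*(\gamma_d|_C)$ with label $(b,s^2)$ has the density
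$$s^{-1}\varphi\big((t-b)/s\big)\,h_C(t).\tag{2}$$

Let $G$ be a sloped facet of $F$. Then $L_G$ is a hyperplane in $L_F$. Let $n_G\in L_F$ be its unit normal pointing out of $F$. There is an affine function $\ell_G$ with
$$x_G(t)=x_F(t)+\ell_G(t)n_G,\qquad Q_G=Q_F+\ell_G^2.\tag{3}$$
Facets that are not sloped only restrict the value of $A$. Hence
$$F=\{x_F(t)+z:\ t\in A(F),\ z\in L_F,\ n_G\cdot z\le\ell_G(t)\text{ for all sloped facets }G\}.\tag{4}$$
A dot will denote differentiation in $t$.

**Lemma 1 (Differentiation of sections).** *For all but finitely many $t$,*
$$\dot h_F(t)=\sum_{G}\dot\ell_G\,\varphi(\ell_G(t))\,h_G(t),\tag{5}$$
*where $G$ runs over the sloped facets of $F$.*

Proof. Outside $A(F)$, both sides vanish. In its interior, $h_F(t)=\Psi((\ell_G(t))_G)$, where $\Psi(y)=\Pr[n_G\cdot Z\le y_G\text{ for all }G]$.

Suppose that the hyperplanes $n_G\cdot z=y_G$ are pairwise distinct. By Fubini's theorem, $\partial\Psi/\partial y_G$ is $\varphi(y_G)$ times the probability of the other inequalities given $n_G\cdot Z=y_G$. This probability is continuous near $y$ by dominated convergence, and it equals $h_G(t)$ at $y=(\ell_G(t))_G$. The chain rule now gives Eq. 5.

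The hyperplanes of two distinct facets coincide for at most one $t$, since otherwise the facets would have the same affine hull. □

Eq. 5 shows that section functions are piecewise iterated integrals of Gaussian densities. In Appendix A we deduce the following.

**Lemma 2 (Separation of exponents).** *Let $p_1,\dots,p_r$ be real polynomials, no two of which differ by a constant. Let $H_1,\dots,H_r$ be finite real linear combinations of section functions, in any dimensions. If $\sum_je^{p_j}H_j=0$ almost everywhere, then every $H_j$ vanishes almost everywhere.*

**Theorem 1 (Rigidity).** *Let $\nu_1,\dots,\nu_r$ be Gaussian pieces on $\mathbb R^n$, and suppose that $\sum_ic_i\nu_i=0$ with real $c_i$. Then, for every label $\lambda$,*
$$\sum_{i:\ \nu_i\text{ has label }\lambda}c_i\nu_i=0.$$

Proof. First let $n=1$. A piece with label $(b,0)$ is a multiple of the point mass at $b$, and all other pieces have densities. The atomic part of the relation therefore gives the claim for the labels $(b,0)$. For distinct labels with $s>0$, the exponents $-(t-b)^2/(2s^2)$ do not differ by a constant. The claim follows from Eq. 2 and Lemma 2.

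For general $n$, projection along $\xi\in\mathbb R^n$ turns a piece with label $(b,S)$ into a scalar piece with label $(\xi\cdot b,\ \xi^TS\xi)$. For $\xi$ outside a proper algebraic set, distinct labels remain distinct. By the scalar case, the signed measure in the claim then has projection zero, so its Fourier transform vanishes at $\xi$. These $\xi$ are dense and the Fourier transform is continuous. Hence the measure is zero. □

In particular, Theorem 1 covers pieces that are supported on lower-dimensional sets.

**Corollary 1 (Labels are determined).** *Let $f,g$ be networks with inputs $X\sim P$ and $X'\sim P'$, where the input PDs may have different dimensions. If $f(X)$ and $g(X')$ have the same PD, then so do $(f(X),\Lambda_f)$ and $(g(X'),\Lambda_g)$.*

Proof. Apply Theorem 1 to the difference of the two instances of Eq. 1. □

For example, any two networks that generate the same PD from standard Gaussian inputs have the same Lipschitz constant. Its square is the largest eigenvalue occurring in a label.

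**Corollary 2 (PLT cannot be shortened).** *Suppose that the cells of $f$ carry $N$ distinct nonconstant affine maps. Fix $K$, the $w_k$ and the $\Sigma_k$. For almost all $(\mu_1,\dots,\mu_K)$, every representation of $f_*P$ as a finite real linear combination of Gaussian pieces has at least $KN$ terms.*

Proof. For almost all means, the $KN$ vectors $A(\mu_k)$ are distinct, where $A$ runs over these maps. Thus at least $KN$ labels have positive mass in Eq. 1. By Theorem 1, each must occur in every representation. □

If all cells carry distinct nonconstant maps, Eq. 1 attains this bound. Neither negative coefficients nor auxiliary dimensions can save a term.

We next turn to the two simplifying assumptions.

**Theorem 2 (Gaussian outputs).** *Let $X\sim N(\mu,\Sigma)$ with $\Sigma$ positive definite, and let $f$ be a network. Then the PD of $f(X)$ is a finite mixture of possibly degenerate Gaussians if and only if $f$ is affine.*

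Proof. Affine maps give Gaussian outputs. For the converse, we may assume $X\sim\gamma_m$. Let the output PD be $\sum_j\pi_jN(b_j,S_j)$. Each $N(b_j,S_j)$ is a Gaussian piece whose polyhedron is the whole space. By Theorem 1, $\Lambda_f$ has the PD $\sum_j\pi_j\delta_{(b_j,S_j)}$. Hence
$$\sum_{i=1}^n\mathbb E|\nabla f_i(X)|^2=\sum_j\pi_j\operatorname{tr}S_j\le\sum_{i=1}^n\operatorname{Var}f_i(X),$$
where the inequality is the law of total variance.

Let $f_{i,r}$ be the degree-$r$ Hermite component of the Lipschitz function $f_i$. The left-hand side equals $\sum_i\sum_{r\ge1}r\|f_{i,r}\|_2^2$, and the right-hand side equals $\sum_i\sum_{r\ge1}\|f_{i,r}\|_2^2$. Thus all components of degree $r\ge2$ vanish, and the continuous map $f$ is affine. □

**Theorem 3 (Dependencies of neurons).** *Let $f,g$ be networks on $\mathbb R^m$ with Jacobians $Df,Dg$, and let $X$ have an input PD. Suppose that $f(X)$ and $g(X)$ are independent.*

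1. *For every component $k$, we have $Df\,\Sigma_k\,Dg^T=0$ almost everywhere. Moreover, $(f(X),\Lambda_f)$ and $(g(X),\Lambda_g)$ are independent.*
2. *Suppose also that the coordinates of $X$ are independent Gaussian mixtures, and that $X_i$ has two components of different variances. Then at almost every point, $\partial_if=0$ or $\partial_ig=0$.*

Proof. Let $X'$ be an independent copy of $X$. The pair $(X,X')$ has an input PD on $\mathbb R^{2m}$. By assumption, $(f(X),g(X))$ and $(f(X),g(X'))$ have the same PD. For the latter, the matrix in every label is block diagonal, and the two outputs with their respective labels are independent. Corollary 1 transfers both properties to $(f(X),g(X))$. Every cell has positive probability under every component, so the first claim follows.

In the second case, $P$ has two components whose covariance matrices differ only in the entry $(i,i)$. Subtracting the corresponding identities gives $\partial_if\,(\partial_ig)^T=0$. □

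**Corollary 3 (Generic dependence).** *Fix an input PD and a fully connected ReLU or Leaky ReLU architecture. For almost all weights and biases, no two nonconstant neurons are independent.*

Proof. Fix two neurons and an activation pattern. Their gradients are row vectors $u,v$ that are polynomial in the parameters. Replacing the first weight matrix $W_1$ by $W_1B$ replaces them by $uB,vB$. So if $u\Sigma_1v^T$ is the zero polynomial, then $uSv^T=0$ for all positive definite $S$, and hence for all symmetric $S$. Taking $S=u^Tv+v^Tu$ gives $u=0$ or $v=0$.

Exclude the zero sets of the finitely many polynomials $u\Sigma_1v^T$ that are nonzero. By Theorem 3, independent neurons $f,g$ then satisfy
$$0=\Pr[\nabla f(X)\ne0,\ \nabla g(X)\neq0]=\Pr[\nabla f(X)\ne0]\,\Pr[\nabla g(X)\ne0],$$
because the two events are determined by the labels. Hence one of the neurons is constant. □

The argument behind Theorem 1 can be iterated. Once the term of a cell has been isolated, Eq. 5 and Lemma 2 isolate the terms of its facets, then those of their facets, and so on. This recovers the geometry of the NN. We consider the following architectures on $\mathbb R^m$, each with an affine scalar output and all weights and biases free:

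- **(A)** Fully connected Leaky ReLU NNs with a fixed slope in $(0,1)$, any positive number of hidden layers, and any widths.
- **(B)** Residual ReLU NNs with $z_0=W_1x+b_1\in\mathbb R^d$ and any positive number of blocks $z_j=z_{j-1}+U_j\operatorname{ReLU}(V_jz_{j-1}+c_j)$, where the first block has at least $d$ neurons.
- **(C)** ReLU NNs with $m\ge2$ and one hidden layer of at least two neurons.

**Theorem 4 (One scalar PD determines a generic NN).** *For each architecture of type (A), (B) or (C), and each input PD with pairwise distinct means, there is a Lebesgue null set of exceptional parameters such that the following holds.*

*Let $f,g$ be two such NNs on $\mathbb R^m$, possibly of different architectures, with such input PDs $P,P'$. Suppose that neither is exceptional and that $f_*P=g_*P'$. Then $P$ and $P'$ have the same number of components. After renumbering, $w_k=w_k'$, and for each $k$ there is an affine bijection $S_k$ that carries the $k$-th component of $P$ to that of $P'$ and satisfies*
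$$f=g\circ S_k.$$
*In particular, if $P=P'=\gamma_m$, then $f=g\circ O$ for an orthogonal matrix $O$.*

Proof. Theorem 5 (Appendix B) proves the conclusion under four explicit regularity conditions. Lemma 6 (Appendix C) shows that they hold for almost all parameters. □

If $f$ has no affine symmetry other than the identity, all $S_k$ coincide. The mixture and the NN are then identified up to one common affine map. This is the conclusion that Kivva et al. (2022) obtain for injective NNs.

## Evaluation

We evaluate the results theoretically, by showing that several natural strengthenings are false.

**Example 1 (The structural assumptions matter).** The tent map $x\mapsto1-|2x-1|$ preserves the uniform PD on $[0,1]$. For uniform inputs, the output PD therefore does not determine even the slopes. On $\mathbb R^2$, rotating each point $x$ by the angle $|x|^2$ preserves $\gamma_2$. This smooth nonlinear map has independent Gaussian coordinates whose gradients are not orthogonal. So Theorems 2 and 3 fail without piecewise linearity.

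**Example 2 (Independent neurons can share an input).** Kagan, Linnik, and Rao (1973) asked whether two independent polynomials in a standard Gaussian vector depend on disjoint coordinates after a rotation. Theorem 3 is a pointwise statement of this kind for networks. The global statement for networks is false.

Let $X\sim\gamma_3$, let $\sigma(t)=\min(\max(t,0),1)$, and write $t_+=\max(t,0)$. Define
$$u=\max\big(\sigma(x_1),\,1-\sigma(|x_2|)\big),\qquad v=\min\big(1-\sigma(x_1),\,\sigma(|x_2|)\big),$$
$$f=(-x_1)_+,\qquad g=\min\big(u,(x_3)_+\big)+\min\big(v,(-x_3)_+\big).$$
Thus $g$ is the minimum of $|X_3|$ and a fair random choice between $u$ and $v$.

Put $S=\sigma(|X_2|)$. Given any negative value of $X_1$, we have $(u,v)=(1-S,S)$. Given the event $X_1\ge0$, the variable $S'=\sigma(X_1)$ is an independent copy of $S$. Then $u=\max(S',1-S)$, and $v$ has the PD of $\min(S',1-S)$.

In both cases, the PDs of $u$ and $v$ add up to the sum of the PDs of $S$ and $1-S$. Hence $g(X)$ is independent of $f(X)$. However, $\nabla f=-e_1$ on one open set and $\nabla g=e_1$ on another, so no rotation separates their inputs.

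**Example 3 (Both NNs must be generic).** Let $R$ reverse the sign of $x_1$, and let $f$ be a scalar network. Its polarization (cf. Baernstein 2019) is
$$g(x)=\begin{cases}\max(f(x),f(Rx)),&x_1\ge0,\\ \min(f(x),f(Rx)),&x_1<0.\end{cases}$$
This function is continuous and piecewise linear. It has the same PD as $f$ under $\gamma_m$, because it only permutes the values on each pair $\{x,Rx\}$. For $m=1$, it differs from both $f(x)$ and $f(-x)$ whenever $f(x)-f(-x)$ changes sign on $(0,\infty)$. This happens for open sets of parameters. So Theorem 4 cannot allow an arbitrary network as $g$.

**Example 4 (Constant regions can hide positions).** Let $m\ge2$, and let $f$ be a sum of two piecewise linear bumps with disjoint compact supports. Rotating one bump slightly about the origin leaves $f_*\gamma_m$ unchanged. Deep ReLU NNs without skip connections can have this form. They are covered by Theorems 1 to 3, but by Theorem 5 only if they satisfy its conditions, which include connectivity of the nonconstant cells.

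## Discussion and Conclusion

For Gaussian mixture inputs, the decomposition computed by PLT, grouped by labels, is an invariant of the output PD. This limits every exact simplification. For a single Gaussian input, Gaussian mixture outputs require an affine NN. Independence requires orthogonal gradients on every region. For generic NNs of the types in Theorem 4, even a scalar output PD retains the whole function up to a change of input coordinates.

These are statements about exactness. We prove no stability bound and give no method for recovering a NN from samples, a task for which hardness results are known in related settings (Chen, Li, and Li 2022). Approximate methods can therefore still be accurate. Quantitative versions remain open, as do Theorem 2 for mixture inputs and the second part of Theorem 3 for mixtures with equal variances.

## Appendix

### Appendix A: Independence of Gaussian Integrals

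Let $\mathcal Q$ be the set of real polynomials $q$ of degree exactly two with $q(0)=0$. For finite words $u$ over $\mathcal Q$, define entire functions by
$$I_\emptyset=1,\qquad I_{qu}(t)=\int_0^te^{q(s)}I_u(s)\,\mathrm ds.$$

**Lemma 3.** *The functions $e^pI_u$, indexed by real polynomials $p$ with $p(0)=0$ and words $u$, are linearly independent over the field of real rational functions.*

Proof. Suppose that $\sum c_{p,u}e^pI_u=0$ is a nontrivial finite relation. Choose one for which the maximal word length $r$ is as small as possible. Subject to this, minimize the number of nonzero coefficients with words of length $r$. After multiplying by a rational function and an exponential, we may assume that $c_{0,v}=1$ for some word $v$ of length $r$.

Differentiation gives a relation with the coefficients
$$\tilde c_{p,u}=\dot c_{p,u}+\dot p\,c_{p,u}+\sum_{q\in\mathcal Q}c_{p-q,\,qu}.$$
For words of length at least $r$, the last sum vanishes. So no new terms of length at least $r$ appear, and $\tilde c_{0,v}=0$. By minimality, all $\tilde c_{p,u}$ are zero.

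For $|u|=r$, this says $\dot c_{p,u}+\dot p\,c_{p,u}=0$. The logarithmic derivative of a nonzero rational function tends to zero at infinity. Hence $c_{p,u}=0$ unless $p=0$. If $r=0$, the original relation thus reads $1=0$, which is absurd.

If $r\ge1$, write $v=qu$ and $c=c_{q,u}$. By the previous paragraph, the equation $\tilde c_{q,u}=0$ reduces to
$$\dot c+\dot q\,c+1=0.$$
The function $c$ has no complex pole, since $\dot c$ would have a pole of higher order there. So $c$ is a polynomial, and it is nonzero. But $\dot q$ has degree one, so the left-hand side has degree $\deg c+1$. This is a contradiction. □

Proof of Lemma 2. We claim that, after finitely many points are removed from $\mathbb R$, a section function $h_F$ agrees on each remaining interval with a real linear combination of the $I_u$.

If $\dim F=1$, then $h_F$ is the indicator of $A(F)$. In higher dimensions, we use Eq. 5 and induction. Terms with constant $\ell_G$ vanish. In every other term, $\varphi(\ell_G)$ is a constant multiple of some $e^q$ with $q\in\mathcal Q$. Integration proves the claim.

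Now take an interval on which all $H_j$ have such expansions. The assumed identity becomes an identity between entire functions, so it holds everywhere. The polynomials $p_j-p_j(0)$ are distinct. By Lemma 3, all coefficients of the expansions vanish, and hence every $H_j$ vanishes on that interval. □

### Appendix B: Reconstruction of Networks

We first state the regularity conditions. We then reconstruct single faces (Lemma 5) and assemble them (Theorem 5).

A *model* is a scalar network $f$ together with an input PD. Its *components* are the networks $f_k(z)=f(\mu_k+\Sigma_k^{1/2}z)$, so that $f_*P=\sum_kw_k(f_k)_*\gamma_m$.

A *face* of the model is a nonempty face of a cell of some $f_k$, together with the index $k$. It carries the affine function $A$ that agrees with $f_k$ on it. A face is *proper* if it is not a cell. We write $o_F$ for the point of $\operatorname{aff}F$ nearest to the origin. A *ridge* of a polyhedron is a face of codimension two.

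**Definition 5 (Regular model).** *A model is regular if the following conditions hold.*

- *(R1) All cells of $f$ have the same lineality space, and $f$ is invariant under translations by this space.*
- *(R2) There is a sloped cell, and the sloped cells of $f$ carry pairwise distinct affine maps. Any two are joined by a chain of sloped cells in which consecutive cells share a facet.*
- *(R3) Every proper face $F$ has $o_F\ne0$. Two proper faces with equal $|o_F|$ belong to the same component and have the same affine hull.*
- *(R4) Two sloped faces whose functions $Q_F$ differ by a constant belong to the same component, have the same affine hull, and carry the same affine function on it.*

Using (R1), we restrict each $f_k$ to the orthogonal complement of its lineality space. This changes neither the output PD nor any $o_F$, $Q_F$ or $h_F$. In the rest of this appendix, we may therefore assume that no cell contains a line.

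**Lemma 4 (Uniqueness of placement).** *Let $H$ be a proper face of a regular model. Let $\iota_1,\iota_2$ be norm-preserving affine isometries on $\operatorname{aff}H$, each mapping $H$ onto a proper face of a second regular model. Then both images belong to the same component, and $\iota_1=\iota_2$.*

Proof. For each face $E$ of $H$, the affine hulls of $\iota_1(E)$ and $\iota_2(E)$ both have distance $|o_E|$ from the origin. By (R3), they belong to the same component and coincide. Hence $\iota_1(o_E)=\iota_2(o_E)$.

Since $H$ contains no line, there is a chain of faces $E_0\subset\dots\subset E_r=H$ with $\dim E_j=j$. By (R3), $|o_{E_j}|\neq|o_{E_{j-1}}|$, so $o_{E_j}\notin\operatorname{aff}E_{j-1}$. These points therefore affinely span $\operatorname{aff}H$. □

Suppose that sloped faces $F,F'$ satisfy $Q_F=Q_{F'}$. Every linear isometry $R$ of $L_F$ onto $L_{F'}$ then defines an affine bijection between their hulls,
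$$x_F(t)+z\ \longmapsto\ x_{F'}(t)+Rz.\tag{6}$$
It preserves norms and function values. It also preserves distances, because $|x_F(t)-x_F(s)|^2$ is $(t-s)^2$ times the leading coefficient of $Q_F$. We call it a *congruence* if it maps $F$ onto $F'$.

**Lemma 5 (Reconstruction of a face).** *Let $F,F'$ be sloped faces of two regular models. Suppose that $Q_F=Q_{F'}$ and that $wh_F=w'h_{F'}$ almost everywhere, with $w,w'>0$. Then $w=w'$, and there is a congruence from $F$ to $F'$.*

Proof. Let $A,A'$ be the affine functions on $F,F'$. Comparing supports gives $A(F)=A'(F')$.

*Step 1: Matching the facets.* By Eq. 5, almost everywhere,
$$w\sum_G\dot\ell_G\,\varphi(\ell_G)\,h_G=w'\sum_{G'}\dot\ell_{G'}\,\varphi(\ell_{G'})\,h_{G'}.$$
By (R4) and Eq. 3, every $\ell_G$ is nonconstant, and no two of the squares $\ell_G^2$ differ by a constant. The same holds on the right. Squares of two nonconstant affine functions differ by a constant only if the functions agree up to sign.

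No section function vanishes almost everywhere. Lemma 2 therefore gives a bijection $G\mapsto G'$ between the sloped facets, with $\ell_{G'}=\pm\ell_G$ and $w\dot\ell_Gh_G=w'\dot\ell_{G'}h_{G'}$. Section functions are nonnegative, so the sign is positive. Thus
$$\ell_G=\ell_{G'},\qquad Q_G=Q_{G'},\qquad wh_G=w'h_{G'}\ \text{ almost everywhere}.$$

*Step 2: Induction on the dimension.* Since no cell contains a line, Eq. 4 shows that a sloped face has a sloped facet exactly when its dimension is at least two. If $\dim F=1$, it follows that $\dim F'=1$. Both section functions are then the indicator of $A(F)$. So $w=w'$, and $x_F(t)\mapsto x_{F'}(t)$ is a congruence.

Now let $d=\dim F\ge2$. By induction, $w=w'$ and each sloped facet $G$ has a congruence onto $G'$, given by a linear isometry $L_G\to L_{G'}$. In particular, $\dim F'=d$. Extend this isometry to $L_F$ by $n_G\mapsto n_{G'}$, and let $\iota_G:\operatorname{aff}F\to\operatorname{aff}F'$ be the resulting map from Eq. 6.

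By Eq. 3, $\iota_G$ extends the congruence of $G$. It maps the side of $G$ containing $F$ to the side of $G'$ containing $F'$. We show that $\iota_G$ does not depend on $G$.

*Step 3: Facets with a common ridge.* Let the sloped facets $G_1,G_2$ share a ridge $H$. By Lemma 4, $\iota_{G_1}$ and $\iota_{G_2}$ agree on $\operatorname{aff}H$. The image $H'$ is a ridge of $F'$ whose two facets are $G_1',G_2'$. Both maps also send $o_F$ to $o_{F'}$, and $o_F\notin\operatorname{aff}H$ by (R3). Hence they are either equal or differ by the reflection in a hyperplane containing $H$.

Orient the normal plane of $H$ in $\operatorname{aff}F$ so that turning from $G_1$ to $G_2$ through $F$ is positive. Do the same for $H'$. Each $\iota_{G_j}$ maps $G_j$ to $G_j'$ and respects the inner side, so it preserves this orientation. This excludes the reflection, and $\iota_{G_1}=\iota_{G_2}$.

*Step 4: Facets meeting a common level.* Call $t$ critical if $A$ is constantly equal to $t$ on some face of $F$. There are finitely many critical values. Let $t\in A(F)$ be noncritical. The section $F\cap\{A=t\}$ has dimension $d-1$ and contains no line. Its faces are the sections of the faces of $F$ that meet this level, each with dimension reduced by one.

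If $d\ge3$, the facets of the section are connected through its ridges, as in every line-free polyhedron of dimension at least two. By Step 3, all facets $G$ meeting the level have the same $\iota_G$.

If $d=2$, one or two facets meet the level. If there are two, their normals in the line $L_F$ are opposite. The matching facets of $F'$ cross the same level, so their normals are opposite as well. Again the two maps coincide.

Call the common map $\iota_t$. It is constant between consecutive critical values.

*Step 5: Crossing a critical level.* Let $t_0$ be a critical value in the interior of $A(F)$. Choose a relative interior point of a facet of the section at $t_0$, and let $H$ be the smallest face of $F$ containing it. Then $H\ne F$ and $\dim H\ge d-2$.

If $H$ is sloped, any facet containing $H$ extends to both sides of $t_0$. If $H$ is not sloped, it is not a facet, because $t_0$ is interior to $A(F)$. So it is a ridge. The wedge bounded by its two facets contains $F$, which has points above and below $t_0$. Hence one of these facets extends above $t_0$ and the other below, and Step 3 applies to them. In both cases, $\iota_t$ does not change at $t_0$.

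Every sloped facet meets a noncritical level. So all $\iota_G$ equal a single map $\iota$, whose isometry $R$ sends every $n_G$ to $n_{G'}$. Since $\ell_G=\ell_{G'}$ and $A(F)=A'(F')$, Eq. 4 gives $\iota(F)=F'$. □

**Theorem 5.** *The conclusion of Theorem 4 holds for any two regular models $(f,P)$ and $(g,P')$ on $\mathbb R^m$ with $f_*P=g_*P'$.*

Proof. A sloped cell $C$ with label $(b,s^2)$ has $Q_C(t)=(t-b)^2/s^2$. By (R2) and (R4), the sloped cells of all components of one model have pairwise distinct labels.

Theorem 1 and Eq. 2 therefore give a bijection $C\mapsto C'$ between the sloped cells of the two models. It satisfies $Q_C=Q_{C'}$ and $w_kh_C=w'_lh_{C'}$ almost everywhere, where $k,l$ are the components of $C,C'$. By Lemma 5, $w_k=w_l'$ and there is a congruence $O_C$ from $C$ to $C'$. It preserves norms on the whole space, so it is a linear isometry.

Suppose that two sloped cells $C_1,C_2$ of $f_k$ share a facet $H$. By Lemma 4, $C_1'$ and $C_2'$ belong to the same component, and $O_{C_1}=O_{C_2}$ on $\operatorname{aff}H$. This hyperplane misses the origin by (R3), so $O_{C_1}=O_{C_2}$ everywhere.

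By (R2), all sloped cells of $f_k$ are thus sent into one component by one isometry $O_k$. The same argument applies with the models exchanged, so the components correspond bijectively. After renumbering, $O_k$ maps the sloped cells of $f_k$ onto those of $g_k$.

The difference $f_k-g_k\circ O_k$ vanishes on the sloped cells, and both functions are locally constant off their union. The difference is continuous and piecewise linear with gradient zero almost everywhere, so it vanishes identically.

Finally, restore the lineality spaces. They have equal dimensions, so $O_k$ extends to an orthogonal map of $\mathbb R^m$. The required map is
$$S_k(x)=\mu_k'+(\Sigma_k')^{1/2}O_k\Sigma_k^{-1/2}(x-\mu_k).\qquad\square$$

### Appendix C: Generic Parameters

**Lemma 6.** *Fix an architecture of type (A), (B) or (C) and an input PD with pairwise distinct means. For almost all parameters, the model is regular.*

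Proof. *Condition (R1).* The function and its cells are invariant under $\ker W_1$. Along any line contained in a cell, the pre-activations of the first layer or block keep their signs and are therefore constant. Thus the lineality space is exactly $\ker W_1$. In type (B), this uses that $V_1$ is injective for almost all parameters.

*Condition (R2).* For each activation pattern, the coefficients of the resulting affine map are polynomials in the parameters. It suffices to compare patterns at special parameter values.

In type (A), choose a path from an input to the output. Set its weights to one and all other weights to zero. Let $s_1,\dots,s_L$ be the nonzero activation slopes that the pattern assigns along the path. The input has the coefficient $s_1\cdots s_L\ne0$, and the $j$-th bias on the path has the coefficient $s_j\cdots s_L$. These products determine every $s_j$. Each neuron lies on a path, so distinct patterns give distinct nonconstant maps for almost all parameters.

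In type (B), setting all $U_j$ to zero shows that the maps are generically nonconstant. If two patterns differ at a neuron, keeping only that neuron's outgoing weights in the $U_j$ distinguishes them. So in types (A) and (B) all cells are generically sloped. They are connected through facets because they subdivide $\mathbb R^m$.

In type (C), distinct patterns give distinct sums of neuron contributions for almost all parameters. Only the cell $C_0$ on which all neurons are inactive, if it exists, is not sloped. Generically $W_1$ has rank at least two, so the facets of $C_0$ are connected through its ridges. The cells around each ridge form a cycle. Hence any chain through $C_0$ can be rerouted around it.

*Reduction for (R3) and (R4).* Precomposition with an affine bijection $T(x)=Bx+a$ acts on the parameters by the invertible linear map
$$(W_1,b_1)\mapsto(W_1B,\ W_1a+b_1).$$
The parameters violating (R3) or (R4) form a semialgebraic, hence measurable, set. By Fubini's theorem, it is null if, for every fixed network $f$, the model $(f\circ T,P)$ satisfies both conditions for almost all $(B,a)$.

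The $k$-th component of this model is isometric to $f$, viewed with the origin at $a_k=B\mu_k+a$ and with the inner product given by $(B\Sigma_kB^T)^{-1}$. Let $E$ be the affine hull of a face $F$ of $f$, and let $\pi_{k,E}$ be the orthogonal projection onto $E$ in this inner product. Then $|o_F|$ is the distance from $a_k$ to $E$. If $F$ is sloped with affine function $A$, the minimizer of $Q_F$ is $A(\pi_{k,E}a_k)$.

Quadratics that differ by a constant have the same minimizer. Squared distances and minimizers are rational functions of $(B,a)$. It therefore suffices to show that none of the finitely many forbidden coincidences holds identically.

*Condition (R3).* The distance to a proper affine subspace is not identically zero. Suppose that the distances for $(k,E)$ and $(l,E')$ agree identically. Comparing their zero sets in $a$ gives $E-B\mu_k=E'-B\mu_l$ for all invertible $B$. If $k=l$, then $E=E'$. If $k\ne l$, the vector $B(\mu_k-\mu_l)$ takes every nonzero value, which is impossible for proper affine subspaces.

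*Condition (R4).* Suppose that, identically in $(B,a)$,
$$A(\pi_{k,E}a_k)=A'(\pi_{l,E'}a_l),\tag{7}$$
where $A$ is nonconstant on $E$ and $A'$ is nonconstant on $E'$.

First let $k=l$. The origin $a_k$ and the inner product can be chosen freely and independently. If $E\ne E'$, we may, after exchanging roles, fix $a_k\in E'\setminus E$. The right-hand side is then the constant $A'(a_k)$. But every $x\in E$ equals $\pi_{k,E}a_k$ for an inner product that makes $x-a_k$ orthogonal to $E$. So $A$ would be constant on $E$. Hence $E=E'$, and choosing $a_k\in E$ shows that $A=A'$ there, as (R4) requires.

Now let $k\neq l$. Replacing $B$ by $\tau B$ does not change the projections. Letting $\tau\to0$ in Eq. 7 gives $A\circ\pi_{k,E}=A'\circ\pi_{l,E'}$. Eq. 7 then says that the linear part of $A\circ\pi_{k,E}$ vanishes on $B(\mu_k-\mu_l)$, for every invertible $B$.

Replace $B$ by $B\Sigma_k^{1/2}O\Sigma_k^{-1/2}$ with $O$ orthogonal. This leaves $\pi_{k,E}$ unchanged, while the resulting vectors span $\mathbb R^m$ because $\mu_k\ne\mu_l$. So $A\circ\pi_{k,E}$ is constant, a contradiction. □
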